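# Sharp Exponents for Approximating Smooth Markov Processes Using Markov-Switching Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov process of order $m$ in $\mathbb R^D$ whose transition density is the standard normal density times a bounded $s$-Hölder function that is bounded away from zero. We determine how many regimes a first-order Gaussian Markov-switching vector autoregression, with unrestricted coefficients, needs to match its one-step forecast densities within average Hellinger distance $\epsilon$. For fixed $m$, $D$ and $s$, the worst-case number is $\epsilon^{-\kappa}$ up to logarithmic factors, where
$$\kappa=\max\left\{\frac{(m+1)D}{2s},\ \frac{(\lfloor m/2\rfloor+1)D}{s}-2\right\}.$$
For even $m$ there is a phase transition at $s=D/4$. Above it, counting parameters gives the right exponent. Below it, nonnegativity of the transition probabilities forces polynomially more regimes. Autoregressive slopes lower the exponent, relative to Gaussian hidden Markov models, exactly when $m$ is even. When $m$ is odd or $s\ge D/4$, a Bayesian forecast with a flat prior on the full transition matrix attains the minimax rate up to logarithms.

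**Keywords:** curse of dimensionality, density forecasting, lower bounds, Markov switching, random compression

## 1 Introduction

Regime-switching models are a standard way to describe nonlinear, non-Gaussian time series. If the number of regimes may grow, they become a nonparametric sieve whose cost is the number of regimes needed for a given accuracy. Chang and Sangrey (2020) propose such a sieve: a Gaussian first-order vector autoregression (VAR) whose coefficients follow a hidden Markov chain. Their Theorem 3 asserts that, after random compression, order $\epsilon^{-4}\log^2T$ regimes give Hellinger accuracy of order $\epsilon$ over $T$ periods in any dimension. We find the best exponent that this sieve can deliver on a class of smooth Markov processes.

Put $n=\epsilon^{-D/s}$, the number of grid cells needed to resolve one observation. A transition density with $m$ lags has about $n^{m+1}$ free coefficients, while a model with $K$ regimes has about $K^2$ parameters. This suggests $K\approx n^{(m+1)/2}$. The table gives the true orders, up to logarithms.

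| | Hidden Markov model | Markov-switching VAR |
|---|---|---|
| $m$ odd | $n^{(m+1)/2}$ | $n^{(m+1)/2}$ |
| $m$ even, $s\ge D/4$ | $n^{m/2+1}$ | $n^{(m+1)/2}$ |
| $m$ even, $s<D/4$ | $n^{m/2+1}$ | $\epsilon^2n^{m/2+1}$ |

Our main contribution is the last column for even $m$. The upper bound uses the previous observation to carry information that the regime has forgotten. Random signs, drawn independently of the target, keep the resulting transition probabilities nonnegative. The lower bound shows that no other construction does polynomially better. It holds at every horizon $T\ge m+2$. Hence the representation of Chang and Sangrey, read as a uniform bound on one-step forecast densities, cannot hold when $\kappa>4$.

The closest earlier result we know is by Janssens and McCrary (2023), who give conditions under which hidden Markov models approximate a process with arbitrarily small information loss. Finesso et al. (2010) study finite alphabets, and Kontoyiannis and Meyn (2017) approximate diffusions in operator norm. Rates are known for static mixtures (Kruijer et al., 2010) and for mixtures of regressions (Norets, 2010). We know of no earlier matching bounds for switching autoregressions, where the regime transitions cannot depend on the observations.

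Several of our tools come from other settings. Splitting a hidden Markov model into past, present and future is standard (Allman et al., 2009; Huang et al., 2016). Storing either a prefix or a suffix of a word gives square-root savings for finite automata (Gruber and Holzer, 2007). We also use hyperbolic-cross truncation (Smolyak, 1963), cluster expansions (Kotecký and Preiss, 1986), curvelet-type frequency decompositions (Candès and Donoho, 2004), flattening by random signs (Ailon and Chazelle, 2009), and Maurey's sampling method (Pisier, 1981).

Section 2 defines the processes and the models. Section 3 states and explains the two bounds. Section 4 turns them into forecasting rates, and Section 5 concludes. All proofs of the theorems are in the appendices.

## 2 Data Generating Process

Fix integers $D,m\ge1$ and reals $s>0$, $L>1$. Put $d=(m+1)D$ and $\ell=\lfloor m/2\rfloor$. Positive constants $c,C$ depend only on $(D,m,s,L)$ and may change from line to line. We write $\phi$ for the standard normal density and $\phi(\cdot\mid\mu,\Sigma)$ for a general one. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of order $\lceil s\rceil-1$. We call $X_t=(x_{t-m},\dots,x_t)\in\mathbb R^d$ a *window*.

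**Definition 1 (Data Generating Process).** The class $\mathcal P$ consists of the laws under which $x_1,\dots,x_m$ are independent standard normal vectors and, for $t>m$,
$$p(x_t\mid\mathcal F_{t-1})=f(X_t)\,\phi(x_t).$$
Here $\mathcal F_t=\sigma(x_1,\dots,x_t)$, $f\ge1/L$, $\|f\|_{C^s}\le L$, and $\int f(u,y)\phi(y)\,dy=1$ for all $u\in\mathbb R^{mD}$.

These processes are of the kind that Chang and Sangrey allow. Conditional means and covariances are bounded, and the stacked lags satisfy Doeblin's condition. Each conditional density is also a countable Gaussian mixture, with weights that depend on the past. To see this, let $F$ be bounded, uniformly continuous and bounded away from zero. A fine Riemann sum for the convolution of $F/2$ with a narrow Gaussian lies between $F/4$ and $3F/4$. Subtract it and repeat, starting from $F=f(u,\cdot)$.

**Definition 2 (Approximating Model).** A *$K$-regime model* $Q$ is the law of
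$$x_t=\mu_{\delta_t}+\beta_{\delta_t}x_{t-1}+\Sigma_{\delta_t}^{1/2}e_t,\qquad x_0=0.$$
The regimes $\delta_t$ form a Markov chain on $\{1,\dots,K\}$ with any initial law and transition matrix $\Pi$. The $e_t$ are independent standard normal vectors, independent of the regimes. Each $\Sigma_k$ is positive definite, and the parameters are otherwise unrestricted. If every $\beta_k=0$, we call $Q$ a *hidden Markov model*.

## 3 Sieve Size

### 3.1 Setting up the Problem

**Definition 3 (Average Hellinger Distance).** With $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, let
$$h_T^2(P,Q)=\frac1T\sum_{t=1}^T\mathbb E_P\,h^2\big(p(\cdot\mid\mathcal F_{t-1}),q(\cdot\mid\mathcal F_{t-1})\big).$$

This is at most the supremum over histories, so our lower bounds apply to that distance too. If $P_T,Q_T$ are the laws of the first $T$ observations, the chain rule gives $2Th_T^2\le \mathrm{KL}(P_T\|Q_T)$.

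Let $K(\epsilon)$ be the least $K$ such that every $P\in\mathcal P$ has a $K$-regime model with $\limsup_Th_T(P,Q)\le\epsilon$. Define $K_0(\epsilon)$ in the same way for hidden Markov models. Set
$$\kappa_0=\frac{(\ell+1)D}{s},\qquad \kappa=\max\Big\{\frac d{2s},\ \kappa_0-2\Big\}.$$

### 3.2 Bounding the Number of Regimes from Below

**Theorem 1 (Bounding the Number of Regimes).** *Let $\epsilon$ be small. Suppose that for every $P\in\mathcal P$ there are a $K$-regime model $Q$ and a horizon $T\ge m+2$ with $h_T(P,Q)\le\epsilon$. Then*
$$K\ge c\,\epsilon^{-\kappa}/\log(1/\epsilon).$$
*If the models are hidden Markov models, the same holds with $\kappa_0$ in place of $\kappa$.*

The exponent $d/(2s)$ comes from counting parameters. The exponent $\kappa_0-2$ comes from compressing the approximating model at random. Let $m=2\ell$ and $n=\epsilon^{-D/s}$. Given the middle regime of a window, the earlier and later regimes are independent. We keep only $n^\ell$ sampled paths on each side. This is unbiased, and it inflates the second moments of the cell probabilities by a bounded factor on average. The compressed model has about $Kn^\ell$ parameters, so its correlation with a random pattern on $n^{m+1}$ cells is at most about $(K/n^{\ell+1})^{1/2}$. An accurate model needs correlation of order $\epsilon$.

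### 3.3 Representing the Transition Density

**Theorem 2 (Representing the Transition Density).** *Let $\epsilon$ be small. Every $P\in\mathcal P$ has a model $Q$ with at most $\epsilon^{-\kappa}\log^C(1/\epsilon)$ regimes such that*
$$\mathrm{KL}(P_T\|Q_T)\le T\epsilon^2+C\log(1/\epsilon)\qquad\text{for all }T.$$
*A hidden Markov model achieves this with $\kappa_0$ in place of $\kappa$. In both cases the list of regimes can be chosen without knowing $P$, and $|\mu_k|$, $\|\beta_k\|$, $\|\Sigma_k\|$ and $\|\Sigma_k^{-1}\|$ are at most $\epsilon^{-C}$.*

To see the idea, take $m=2$ and $D=1$, and consider one window $(z_0,z_1,z_2)$. A hidden Markov model can generate it with a middle regime that knows the cells of both $z_0$ and $z_1$. This costs $n^2$ regimes.

Our middle regime knows the increment $z_1-z_0$, but knows $z_0$ only up to a block of $R$ cells. The next regime draws $z_2$ near a line in $z_1$ with one of $R$ slopes. Combining the slopes recovers the dependence on the forgotten position, as in tomography. The two steps cost $n^2/R$ and $nR$ regimes.

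The combination has signed coefficients, whose total size can be $\epsilon R$. We therefore multiply the target by random signs that depend on $z_0$, and undo the signs when $z_0$ is generated. This lowers the total to about $\epsilon\sqrt R$. The weights then stay nonnegative for $R$ up to about $\epsilon^{-2}$, and the best choice is $R\approx\min\{\sqrt n,\epsilon^{-2}\}$. The rest of the proof deals with overlapping windows.

**Corollary 3 (Sharp Exponents).** *As $\epsilon\to0$, $K(\epsilon)=\epsilon^{-\kappa}$ and $K_0(\epsilon)=\epsilon^{-\kappa_0}$ up to powers of $\log(1/\epsilon)$. The gap $\kappa_0-\kappa$ is zero for odd $m$ and $\min\{2,D/(2s)\}$ for even $m$.*

## 4 Bayesian Forecasts and Convergence Rates

Give $K$ prior probability $2^{-K}$. Draw the initial law and the rows of $\Pi$ independently and uniformly from the simplex. Draw the triples $(\mu_k,\beta_k,\Sigma_k)$ independently from a density bounded below by a constant times a negative power of $1+|\mu|+\|\beta\|+\|\Sigma\|+\|\Sigma^{-1}\|$. Let $\bar Q$ be the prior mixture, whose conditional densities are the Bayesian forecasts. Constants below may also depend on the prior.

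**Theorem 4 (Convergence Rate of the Forecasts).** *For large $T$,*
$$c\,T^{-2s/(2s+d)}\le\inf_{\hat Q}\sup_{P\in\mathcal P}h_T^2(P,\hat Q)\le\sup_{P\in\mathcal P}h_T^2(P,\bar Q)\le T^{-1/(1+\kappa)}\log^CT.$$
*The infimum is over all forecasting rules, including randomized ones. The two exponents agree when $m$ is odd or $s\ge D/4$.*

The prior uses neither $m$ nor $s$, and it imposes no sparsity on $\Pi$. The lower rate is the usual one for smooth transition densities; see Sart (2014) for first-order chains. The passage from parameter counts to prediction risk is also standard; see Han et al. (2024) for hidden Markov models. The new input is Theorem 2, which makes $K^2$ as small as the number of free coefficients in the stated range.

## 5 Conclusion

We have found the exponent of the number of regimes that a Markov-switching VAR needs over $\mathcal P$, for every order, dimension and smoothness. Randomization cannot remove the dimension from this exponent, although random signs are what let our construction attain it. We have not determined the logarithmic factors. Our upper bounds concern average loss, and we make no claim about the supremum over histories or about computation.

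## Appendix A Lower Bounds

### A.1 Reducing to One Window

Cut $[0,1)^d$ into $N=r^d$ half-open cubes of side $1/r$, called cells, indexed by $i\in\{0,\dots,r-1\}^d$. Halve each cell along the last coordinate. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ that is nonnegative on the upper half and odd under the reflection exchanging the halves. Let $\Phi$ be the standard normal density on $\mathbb R^d$. For $\omega\in\{\pm1\}^N$, put
$$p_\omega(z)=\Phi(z)+ar^{-s}\sum_i\omega_i\psi(rz-i),\qquad f_\omega=p_\omega/\Phi .$$
For a small constant $a>0$, each $f_\omega$ defines a law $P_\omega\in\mathcal P$, and $p_\omega\le1$.

For a measure $\nu$, let $\nu(i)$ be the mass of cell $i$. Let $\Delta\nu(i)$ be the mass of its upper half minus that of its lower half. Then $|\Delta\nu(i)|\le\nu(i)$, and
$$\Delta p_\omega-\Delta\Phi=\gamma\omega/N,\qquad\gamma=ar^{-s}\textstyle\int|\psi|.$$

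Given a model, a point $x\in\mathbb R^D$ and a regime path $\mathbf k=(k_0,\dots,k_m)$, let $\nu_{\mathbf k}$ be the law of $(y_0,\dots,y_m)$, where
$$y_{-1}=x,\qquad y_b=\mu_{k_b}+\beta_{k_b}y_{b-1}+\Sigma_{k_b}^{1/2}e_b .$$

**Lemma 1.** *Suppose $h_T(P_\omega,Q)\le\epsilon$ and $T\ge m+2$. Then for some $x$ and some probability vector $w$, the law*
$$q=\sum_{\mathbf k}w_{k_0}\Pi_{k_0k_1}\cdots\Pi_{k_{m-1}k_m}\,\nu_{\mathbf k}\tag{1}$$
*satisfies $\|q-p_\omega\|_1\le C\epsilon$.*

*Proof.* Let $Z_t$ be the $L_1$ distance between the laws of $(x_{t+1},\dots,x_{t+m+1})$ given $\mathcal F_t$ under $P_\omega$ and under $Q$. Replace one conditional density at a time and use $\|p-q\|_1\le2\sqrt2\,h(p,q)$. This gives
$$\sum_{t=1}^{T-m-1}\mathbb E_{P_\omega}Z_t\le2\sqrt2\,(m+1)T\epsilon .$$
Thus $\mathbb E_{P_\omega}Z_t\le C\epsilon$ for some $t$. The event $x_t\notin[0,1]^D$ has probability at least $1/(2L)$, so $Z_t\le C\epsilon$ for some history in it. On that history $f_\omega=1$ on every window containing $x_t$. The conditional law under $P_\omega$ is therefore $p_\omega$. Under $Q$ it has the form (1). ∎

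### A.2 Counting the Gaussian Components

The parameters are unbounded, so we count sign patterns.

**Lemma 2.** *For $0<\eta<1$ there is a set $\mathcal M$ of arrays $(v_{\mathbf k})$, with $v_{\mathbf k}\in\mathbb R^N$, $\|v_{\mathbf k}\|_1\le1$ and $\log|\mathcal M|\le CK\log(2Kr/\eta)$, that has the following property. For every $K$-regime model and every $x$, some array satisfies $\max_{\mathbf k}\|\Delta\nu_{\mathbf k}-v_{\mathbf k}\|_1\le\eta$.*

*Proof.* The noise vectors $e\in\mathbb R^d$ for which $y$ falls in a given half-cell form an intersection of $2d$ half-spaces. Such sets have bounded VC dimension. By Vapnik and Chervonenkis (1971), there is a list $\Xi$ of at most $C(N/\eta)^3$ points whose empirical law is within $\eta/(2N)$ of the normal law on all such sets. Define $v_{\mathbf k}$ like $\Delta\nu_{\mathbf k}$, but with $e$ drawn from $\Xi$.

For fixed $\mathbf k$ and $e$, the coordinates of $y$ are polynomials of degree at most $m+2$ in the at most $CK$ entries of $x,\mu_k,\beta_k,\Sigma_k^{1/2}$. The array is therefore determined by the signs of $K^{m+1}|\Xi|d(2r+1)$ such polynomials. Now $M$ polynomials of degree at most $b$ in $V\le M$ variables have at most $(8\mathrm ebM/V)^V$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). The bound follows. ∎

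### A.3 Bounding the Number of Regimes (Theorem 1)

*Proof.* Take $r$ to be the largest integer for which the bound in Lemma 1 is at most $\gamma/100$. Then $r\asymp\epsilon^{-1/s}$ and $\gamma\asymp\epsilon$. Every $\omega$ has a law $q$ of the form (1) with
$$\|\Delta q-\Delta\Phi-\gamma\omega/N\|_1\le\|q-p_\omega\|_1\le\gamma/100.\tag{2}$$
Put $\eta=\gamma/(100(m+3))$. Probability or sub-probability vectors of length $b$ have an $\eta$-net in $\ell_1$ with at most $(3/\eta)^b$ points.

*Counting parameters.* Suppose a set $\mathcal V$ approximates every possible $\Delta q$ within $\gamma/100$. By (2), two sign vectors served by the same element of $\mathcal V$ differ in at most $N/50$ places. A Hamming ball of that radius has at most $2^{N/2}$ points, so $\log|\mathcal V|\ge cN$.

Lemma 2 and $\eta$-nets for $w$ and the rows of $\Pi$ give such a set with $\log|\mathcal V|\le CK^2\log(K/\epsilon)$. Hence
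$$K^2\log(K/\epsilon)\ge cr^d.\tag{3}$$

*Hidden Markov models.* If all slopes vanish, then $(y_0,\dots,y_{\ell-1})$, $y_\ell$ and $(y_{\ell+1},\dots,y_m)$ are independent given $k_\ell$. The half-cell masses are then determined by the law of $k_\ell$ and by $3K$ sub-probability vectors of length at most $2r^{(m-\ell)D}$. Taking nets for these gives
$$Kr^{(m-\ell)D}\log(1/\epsilon)\ge cr^d,$$
which is the claim for $\kappa_0$.

*Sampling regime paths.* For odd $m$, (3) finishes the proof. Let $m=2\ell$ and $n=r^{\ell D}$. Write $\mathbf k=(A,k,B)$ with $k=k_\ell$. Given $k$, the paths $A$ and $B$ are independent. Thus $q=\sum_k\pi_kq_k$, where $\pi$ is the law of $k$ and $q_k=\mathbb E_A\mathbb E_B\nu_{AkB}$. We claim that
$$\sum_i\max_A\nu_{AkB}(i)\le Cn,\qquad\sum_i\max_B\nu_{AkB}(i)\le n,\qquad\sum_i\max_{A,B}\nu_{AkB}(i)\le Cn^2.\tag{4}$$

Given $k$, $B$ and $e_\ell,\dots,e_m$, the vector $y$ lies in an affine subspace of dimension $\ell D$ that does not depend on $A$. So $\nu_{AkB}(i)$ is at most the probability that this subspace meets cell $i$. Any such subspace meets at most $Cn$ cells, which proves the first bound.

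Next, $\nu_{AkB}(i)$ is at most the probability that $(y_0,\dots,y_\ell)$ lies in the projection of cell $i$. This probability does not depend on $B$, and each projection is shared by $n$ cells. That proves the second bound. Applying the subspace argument to $(y_0,\dots,y_\ell)$ proves the third.

For each $k$, draw $A_1,\dots,A_n,B_1,\dots,B_n$ independently from their conditional laws. Put
$$\hat q_k=n^{-2}\sum_{b,b'}\nu_{A_bkB_{b'}},\qquad\hat q=\sum_k\pi_k\hat q_k .$$
Then $\mathbb E\hat q=q$. Expanding the square according to which indices coincide gives $\mathbb E\hat q_k(i)^2\le q_k(i)\rho_k(i)$, where
$$\rho_k=q_k+\tfrac1n\mathbb E_B\max_A\nu_{AkB}+\tfrac1n\mathbb E_A\max_B\nu_{AkB}+\tfrac1{n^2}\max_{A,B}\nu_{AkB}.$$
By (4), $\sum_i\rho_k(i)\le C$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E\hat q(i)^2\le q(i)\sum_k\pi_k\rho_k(i).$$
Let $I=\{i:q(i)\le2/N\}$. Outside $I$ we have $q(i)\le2(q(i)-p_\omega(i))$. Therefore
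$$\mathbb E\sum_{i\in I}\hat q(i)^2\le C/N,\qquad\mathbb E\sum_{i\notin I}\hat q(i)\le\gamma/50.\tag{5}$$

*Choosing the target.* Use Lemma 2, a net for $\pi$, and the $K^{2\ell nK}$ possible lists of sampled paths. They give a set $\mathcal V$, not depending on $\omega$, that approximates every possible $\Delta\hat q-\Delta\Phi$ within $2\eta$ in $\ell_1$. It satisfies
$$\tau^2:=2\log(2|\mathcal V|)\le CKn\log(K/\epsilon).$$
Define the norm $\|v\|_*=\min_{v=v'+v''}(\|v'\|_1+\tau\|v''\|_2)$. For uniformly random $\omega$, Hoeffding's inequality gives $\Pr(\langle\omega,v\rangle>\|v\|_*)\le e^{-\tau^2/2}$. So some $\omega$ satisfies $\langle\omega,v\rangle\le\|v\|_*$ for all $v\in\mathcal V$.

For this $\omega$, combine (2), (5) and $\|\Delta\Phi\|_2\le N^{-1/2}$:
$$0.99\gamma\le\mathbb E\langle\omega,\Delta\hat q-\Delta\Phi\rangle\le4\eta+\mathbb E\|\Delta\hat q-\Delta\Phi\|_*\le0.03\gamma+C\tau N^{-1/2}.$$
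Hence $K\log(K/\epsilon)\ge c\epsilon^2r^{(\ell+1)D}$. Together with (3), this proves the theorem. ∎

## Appendix B Representation Theory

Let $J$ be a large integer, $\eta=J^m2^{-Js}$ and $\mathcal C=[-J,J]^D$. A quantity is *negligible* if it is $O(e^{-cJ^2})$. Norms of functions are sup norms. We write $z=(z_0,\dots,z_m)$ for a point of $\mathbb R^d$ and $\xi=(\xi_0,\dots,\xi_m)$ for a frequency, and call the subscripts *positions*. In each dimension, fix an even smooth function $\chi$ that equals one for $|\xi|\le1/2$ and zero for $|\xi|\ge1$.

### B.1 Truncating the Joint Density

We first make $f$ periodic. Multiply $f-1$ by a smooth $[0,1]$-valued cutoff that equals one on $\mathcal C^{m+1}$, vanishes outside $[-J-1,J+1]^d$, and has derivatives bounded uniformly in $J$. Extend the product with period $4J$ and add one. Divide by the integral of the result against $\phi(z_m)\,dz_m$. This gives a normalized periodic $f^\circ\ge c$ with $\|f^\circ\|_{C^s}\le C$, and $f^\circ-f$ is negligible on $\mathcal C^{m+1}$.

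Let $\mathsf L_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$. It is uniformly bounded on $C^s$, and $\|\mathsf L_jF-F\|\le C2^{-js}\|F\|_{C^s}$. For a large constant $j_0$, define
$$f_0=1+\mathsf L_{j_0}f^\circ-\int\mathsf L_{j_0}f^\circ\,\phi(z_m)\,dz_m,\qquad g=\frac{f^\circ}{f_0}-1,\qquad\mathsf EF=\int Ff_0\,\phi(z_m)\,dz_m .$$
Then $c\le f_0\le C$, $\mathsf E1=1$ and $\mathsf Eg=0$. Also $\|g\|_{C^s}\le C$ and $\|g\|\le C2^{-j_0s}$.

Put $\bar g_{j_0}=0$. For $j_0<j\le J$, put $\bar g_j=\mathsf L_jg-\mathsf E\mathsf L_jg$ and $g_j=\bar g_j-\bar g_{j-1}$. Each $g_j$ is a trigonometric polynomial with frequencies $|\xi|\le2^{j+1}$, and
$$\mathsf Eg_j=0,\qquad\|g_j\|\le C_12^{-js},\qquad\Big\|g-\sum_jg_j\Big\|\le C2^{-Js}.$$
These constants do not depend on $j_0$. Take a constant $\rho\le\min\{1/4,4^{-s}\}$ that is sufficiently small in terms of $m$. Fix $j_0$ so that $\|g\|\le\rho$ and $\sum_{j>j_0}2C_12^{-js}\le\rho/2$.

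A *cluster* is a nonempty finite set $S$ of dates greater than $m$ whose consecutive gaps are at most $m$. Its *span* $\bar S=[\min S-m,\max S]$ has at most $m|S|+1$ dates. Every finite set of dates greater than $m$ splits uniquely into clusters with disjoint spans. At most $m^{k-1}$ clusters of size $k$ have a given first or last date.

An assignment $\mathbf j$ of *levels* $j_t\in(j_0,J]$ to $t\in S$ is *admissible* if $|S|\le J$ and the levels in any $m+1$ consecutive dates total at most $J$. Define
$$Y_S=\prod_{t\in S}g(X_t),\qquad\tilde Y_S=\sum_{\mathbf j\text{ admissible}}\ \prod_{t\in S}g_{j_t}(X_t),\qquad V_T=\sum_{\mathcal S}\prod_{S\in\mathcal S}\tilde Y_S .$$
The last sum is over all families $\mathcal S$ of clusters with disjoint spans in $[1,T]$, including the empty family.

**Lemma 3.** *The functions*
$$\tilde p_T=V_T\prod_{m<t\le T}f_0(X_t)\prod_{t\le T}\phi(x_t)$$
*are consistent probability densities. For $t>m$, their conditional densities are $(1+O(\eta))f^\circ(X_t)\phi(x_t)$, uniformly in all arguments.*

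*Proof.* Let $k=|S|$. Both $|Y_S|$ and $|\tilde Y_S|$ are at most $\rho^k$. We claim that $|Y_S-\tilde Y_S|\le C\eta\rho^{k/2}$. For $k>J$ this follows from $\rho\le4^{-s}$.

For $k\le J$, replacing $g$ by $\sum_jg_j$ costs at most $Ck\rho^{k-1}2^{-Js}$. An inadmissible assignment has total level above $J$ on $S\cap[t,t+m]$ for some $t\in S$. Such assignments contribute at most $Ck\rho^{k-m-1}\sum_{n>J}n^m2^{-ns}$. This proves the claim.

Separating the cluster that ends at $t$ shows that $v_t=V_t/V_{t-1}$ satisfies
$$v_t=1+\sum_{\max S=t}\tilde Y_S\prod_{i\in\bar S,\ i<t}v_i^{-1}.$$
The numbers $u_t=1+g(X_t)$ satisfy the same recursion with $Y_S$, where $u_t=v_t=1$ for $t\le m$. Suppose $|v_i-u_i|\le E\le1/4$ for all $i<t$. Then $u_i,v_i\ge1/2$, and
$$|v_t-u_t|\le\sum_{k\ge1}m^{k-1}2^{mk}\big(C\eta\rho^{k/2}+2mk\rho^kE\big)\le C'\eta+E/2 .$$
Induction with $E=2C'\eta$ proves the estimate and positivity.

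Finally, each term of $V_T-V_{T-1}$ depends on $x_T$ only through one factor $g_j(X_T)$. Since $\mathsf Eg_j=0$, we get $\int\tilde p_T\,dx_T=\tilde p_{T-1}$. ∎

### B.2 Making the Weights Nonnegative

Take positive numbers $o_j\ge2\|g_j\|$ with $\sum_jo_j\le\rho$, to be specified in Section B.4. For admissible $(S,\mathbf j)$, put
$$a(S,\mathbf j)=2^{|\bar S|}\prod_{t\in S}o_{j_t}.$$
Over spans with a given first date, these numbers total at most $\sum_km^{k-1}2^{mk+1}\rho^k\le1$.

Draw a random *schedule* as follows.

1. Mark each date in $[1,T]$ independently with probability $1/2$. A *segment* runs from a mark to just before the next mark, or to $T$.
2. Independently in each segment, select at most one admissible $(S,\mathbf j)$. Each pair whose span starts at the mark and fits in the segment has probability $a(S,\mathbf j)$.
3. For each selected pair, draw signs $(\varsigma_t)_{t\in S}$ uniformly among those with product one.

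**Lemma 4.** *$V_T=\mathbb E\prod_t\big(1+\varsigma_tg_{j_t}(X_t)/o_{j_t}\big)$, where the product is over the dates of the selected clusters.*

*Proof.* Averaging over the signs turns the product over one cluster into $1+\prod_{t\in S}g_{j_t}(X_t)/o_{j_t}$. Expand the product of these terms. A family of pairs with overlapping spans is never selected. A family with disjoint spans is contained in the selection with probability
$$\prod_S2^{-|\bar S|}a(S,\mathbf j)=\prod_S\prod_{t\in S}o_{j_t}.$$
The result is the sum defining $V_T$. ∎

A schedule can be tracked with few states. Its probability is $2^{-T}$ times one factor for each segment. The factor is $2^{1-|S|}a(S,\mathbf j)$ if the segment has a cluster. Otherwise it depends only on the segment's length, and is constant for lengths of at least $mJ+1$. Let the *control state* at date $t$ record:

- the time since the last mark, capped at $mJ+1$, with a special value before the first mark;
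- whether the current segment has a cluster, and the number and sign product of its dates up to $t+m$;
- the level and sign of each of the windows $X_t,\dots,X_{t+m}$ that contain $x_t$, with level zero if it is unselected;
- whether each of these windows starts before date 1 and, if not, whether it ends after date $T$.

There are at most $J^C$ control states. Schedules correspond one-to-one to paths of control states that obey constraints on the first state, on consecutive pairs and on the last state. The probability of a schedule is a product of nonnegative weights attached to the same objects. Neither the constraints nor the weights depend on $t$ or $T$.

### B.3 Expanding in Gaussians

**Lemma 5.** *For every $C_2\ge2$ and dimension $d'$ there is $\varrho>0$ with the following property. Let $M$ be an invertible matrix. Let $F$ be a trigonometric polynomial on $\mathbb R^{d'}$ with $1/C_2\le F\le C_2$, whose frequencies satisfy $|M'\xi|\le\varrho$. Let*
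$$\Gamma(z)=\exp\{-\tfrac12(z-z_*)'H(z-z_*)\},\qquad0\preceq M'HM\preceq I/2 .$$
*Then there are $a_\lambda\ge0$ such that, uniformly in $z$,*
$$\sum_{\lambda\in J^{-1}\mathbb Z^{d'}}a_\lambda\,\phi(M^{-1}z-\lambda)=\big(1+O(e^{-cJ^2})\big)\Gamma(z)F(z).$$
*The terms with $|\lambda-M^{-1}z+M'H(z-z_*)|>J$ form a negligible fraction of the sum. If $H=0$, then $a_\lambda\ge cJ^{-d'}$.*

*Proof.* By changing variables, assume $M=I$. Put $B=I-H$ and $\bar z=z-H(z-z_*)$. Completing the square gives
$$\Gamma(z)\,\phi(\lambda\mid\bar z,B)=\Gamma^-(\lambda)\,\phi(z-\lambda),$$
where $\Gamma^->0$ does not depend on $z$ and equals one if $H=0$.

Define $F_1$ by $F_1(\bar z)=F(z)$. Its frequencies have norm at most $2\varrho$. Obtain $F_2$ from $F_1$ by the multiplier $e^{\xi'B\xi/2}$, so that
$$\int F_2(\lambda)\phi(\lambda\mid\bar z,B)\,d\lambda=F(z).$$
The difference $F_2-F_1$ comes from the multiplier $(e^{\xi'B\xi/2}-1)\chi(\xi/4\varrho)$. By rescaling, its kernel has $L_1$ norm $O(\varrho^2)$. Hence $c\le F_2\le C$ for small $\varrho$.

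Set $a_\lambda=J^{-d'}\Gamma^-(\lambda)F_2(\lambda)$. The sum in the lemma is $\Gamma(z)$ times a Riemann sum for the last integral. By Poisson summation, its error is the sum of the Fourier transform of the integrand over nonzero $\nu\in2\pi J\mathbb Z^{d'}$. A bounded function with these frequencies satisfies $|F_2(\lambda+\mathrm iy)|\le\|F_2\|e^{2\varrho|y|}$. Shifting the contour by $-\mathrm i\nu/2$ therefore bounds each term by $Ce^{\varrho|\nu|-|\nu|^2/4}$. The total is negligible. The claim about distant terms is a Gaussian tail bound. ∎

### B.4 Flattening with Random Signs

We use a threshold $J_1\in[J/2,J]$ and set $o_j=2C_12^{-js}$ for $j\le J_1$. For hidden Markov models, and whenever $m$ is odd, take $J_1=J$ and skip this subsection.

Now let $m=2\ell$ and $J_1<j\le J$. Put $R_j=2^{(j-J_1)D}$. Let $g_j^{\rm lo}$ be the image of $g_j$ under the multiplier $\chi(2^{-J_1}\xi_{\ell+1})$.

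**Lemma 6.** *There are trigonometric polynomials $\theta_b$ on $\mathbb R^D$ and $G_\iota$ on $\mathbb R^d$ such that*
$$g_j(z)-g_j^{\rm lo}(z)-\sum_\iota\theta_b(z_{\ell-1})G_\iota(z)$$
*is negligible. The index is $\iota=(b,n,e,v)$. Here $b$ takes at most $J^C$ values, $J_1<n\le j+3$, $e\in\{1,\dots,D\}$, and $v\in\mathbb Z^D$ satisfies $|v|\le C2^{j-J_1}$. Moreover:*

1. *$\|\theta_b\|\le C$, and the frequencies of $\theta_b$ have norm at most $2^j$.*
2. *$\|G_\iota\|\le CJ2^{-js}R_j^{-1/2}$.*
3. *Let $\beta$ be the matrix whose row $e$ is $-2^{J_1-n}v'$ and whose other rows vanish. The frequencies of $G_\iota$ satisfy*
$$|\xi|\le2^{j+2},\qquad|\xi_{\ell+1}|\le2^n,\qquad|\xi_{\ell-1}+\xi_\ell+\beta'\xi_{\ell+1}|\le C2^{J_1}.$$

*Proof.* Take a real function $\psi$ on $\mathbb R^D$ with Fourier transform supported in the unit ball, $\int\psi^2=1$, and $|\psi(x)|\le Ce^{-c\sqrt{|x|}}$. Such functions exist (Ingham, 1934). Poisson summation gives $\sum_{i\in\mathbb Z^D}\psi(x-i)^2=1$.

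Let $\Lambda$ be the power of two in $[J^4,2J^4)$. Draw uniform signs $\omega_i$, $i\in\mathbb Z^D$, that are periodic modulo $4J2^j$ and otherwise independent. For each residue $b$ modulo $\Lambda\mathbb Z^D$, put
$$\theta_b(x)=\sum_{i\equiv b}\omega_i\psi(2^jx-i).$$
These functions have period $4J$ and satisfy item 1. Distinct indices in one sum are at least $J^4$ apart. Hence $\sum_b\theta_b^2-1$ is negligible, whatever the signs.

On $\mathbb R^D$, write $\chi(\zeta)-\chi(2\zeta)=\sum_{e=1}^D\chi_e(\zeta)$. Here each $\chi_e$ is smooth, even, and supported where $|\zeta|\le1$ and $|\zeta_e|\ge c$. Take a real, smooth, compactly supported $\vartheta$ whose integer translates sum to one. Let $G_\iota$ be the image of $\theta_b(z_{\ell-1})g_j(z)$ under the real even multiplier
$$\chi_e(\zeta)\,\vartheta\Big(\frac{2^{-J_1}(\xi_{\ell-1}+\xi_\ell)}{\zeta_e}-v\Big),\qquad\zeta=2^{-n}\xi_{\ell+1}.$$
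Over $n>J_1$, $e$ and $v$, these multipliers sum to $1-\chi(2^{-J_1}\xi_{\ell+1})$. That operator commutes with multiplication by $\theta_b(z_{\ell-1})$. So
$$\sum_\iota\theta_bG_\iota=\Big(\sum_b\theta_b^2\Big)(g_j-g_j^{\rm lo}),$$
which gives the decomposition. Indices outside the stated ranges give zero.

The multiplier equals $\chi_e(\zeta)\vartheta(\alpha/\zeta_e)$, where $\alpha=2^{-J_1}(\xi_{\ell-1}+\xi_\ell+\beta'\xi_{\ell+1})$. This proves item 3. It also shows that the operator averages translates against a fixed Schwartz kernel $\mathcal K_e(u,u')$. The shifts in positions $\ell-1$, $\ell$ and $\ell+1$ are
$$2^{-J_1}u,\qquad2^{-J_1}u,\qquad2^{-J_1}\beta u+2^{-n}u'.$$
Thus $G_\iota(z)=\sum_i\omega_iw_i(z)$, with
$$|w_i(z)|\le C2^{-js}\int(1+|u|)^{-D-1}\big|\psi(2^jz_{\ell-1}-2^{j-J_1}u-i)\big|\,du .$$

Group the indices that share a sign by periodicity. The absolute values of the grouped coefficients sum to at most $C2^{-js}$. Each is at most $C2^{-js}/R_j$, because the periodization of $(1+|u|)^{-D-1}$ is bounded and $\psi$ is integrable. Their squares therefore sum to at most $C4^{-js}/R_j$.

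By Hoeffding's inequality, $|G_\iota(z)|\le J2^{-js}R_j^{-1/2}$ except with negligible probability. Each $G_\iota$ is periodic and, by Bernstein's inequality for derivatives, has Lipschitz constant at most $C2^j2^{-js}$. A union bound over all $\iota$ and a grid of $2^{CJ}$ points proves item 2. ∎

The signs were drawn without reference to $f$, and they fail with negligible probability. Let $N_j\le J^CR_j$ be the number of indices $\iota$, and take a constant $C_0\ge2\max_b\|\theta_b\|$. Set
$$o_j=J^{C_3}2^{-js}R_j^{1/2}.$$
Up to a negligible error, for $\varsigma=\pm1$,
$$1+\frac{\varsigma g_j}{o_j}=\frac12\Big[1+\frac{2\varsigma g_j^{\rm lo}}{o_j}\Big]+\frac1{4N_j}\sum_\iota\sum_\pm\Big[1\pm\frac{\theta_b}{C_0}\Big]\Big[1\pm\frac{2\varsigma C_0N_jG_\iota}{o_j}\Big].\tag{6}$$
For large $C_3$, every bracket lies in $[1/2,3/2]$. We call the three brackets the *low factor*, the *mask* and the *sheared factor*.

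Finally, choose
$$J_1=\Big\lceil\max\big\{J/2,\ (1-2s/D)J+C_4\log J\big\}\Big\rceil.\tag{7}$$
For $j>J_1$, $\log o_j$ is affine in $j$. Checking the endpoints $J_1$ and $J$ shows that $o_j\le J^{-2}$ when $C_4$ and $J$ are large. Hence $\sum_jo_j\le\rho$, as Section B.2 requires.

### B.5 Counting the Regimes

**Lemma 7.** *There are $K\le J^C2^{(\ell J+J_1)D}$ regimes and nonnegative weights $\mathsf a_k,\mathsf A_{kk'},\mathsf b_k$, with $\mathsf a_k=0$ unless $\beta_k=0$, such that*
$$W_T=\sum_{k_1,\dots,k_T}\mathsf a_{k_1}\mathsf A_{k_1k_2}\cdots\mathsf A_{k_{T-1}k_T}\mathsf b_{k_T}\prod_{t\le T}\phi(x_t\mid\mu_{k_t}+\beta_{k_t}x_{t-1},\Sigma_{k_t})$$
*has the following properties for all $T$ and a negligible $\eta'$:*

1. *$W_T\le(1+\eta')^T\tilde p_T$ everywhere;*
2. *$W_T\ge(1-\eta')^T\tilde p_T$ on $\mathcal C^T$;*
3. *$\log W_T\ge-C\sum_{t\le T}(J+|x_t|^2)$ everywhere.*

*Proof.* Insert Lemma 4 into $\tilde p_T$, and use (6) at every level above $J_1$. We expand all factors by Lemma 5.

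*Plain factors.* These are $f_0$, the factors of level $j\le J_1$, the low factors and the masks. Use $H=0$ and $M=\sigma_02^{-j}I$, where $\sigma_0$ is a small constant and $j=j_0$ for $f_0$. For a low factor, change the block in position $\ell+1$ to $\sigma_02^{-J_1}I$. Every term is a product of spherical Gaussian functions of single observations.

*Sheared factors.* Fix a term of every plain factor. For a sheared factor of level $j$, define $y=M^{-1}z$ by
$$\sigma y_{\ell-1}=2^{J_1}z_{\ell-1},\qquad\sigma y_\ell=2^j(z_\ell-z_{\ell-1}),\qquad\sigma y_{\ell+1}=2^n(z_{\ell+1}-\beta z_\ell),$$
and by $\sigma y_i=2^jz_i$ in the other positions. We have $\|\beta\|\le C2^{j-n}$. Item 3 of Lemma 6 then gives $|M'\xi|\le C\sigma$. Also
$$\|M\|\le C\sigma2^{-J_1}(1+\|\beta\|)\le C\sigma2^{j-2J_1}\le C\sigma2^{j-J}.$$

Consider the two dates in positions $\ell$ and $\ell+1$. Let $\Gamma$, up to a constant, be the product of all the other Gaussian functions at these dates, including $\phi$. By admissibility, every other window that overlaps this one has level at most $J-j<J_1$. So these functions come only from $\phi$ and from plain factors, and $\|H\|\le C4^{J-j}$. For a small constant $\sigma$, Lemma 5 applies to the product of $\Gamma$ and the sheared factor. Its expansion replaces both.

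The function left at each date is now a multiple of a density of the form in Definition 2. The slope is $I$ in position $\ell$ of a sheared factor, $\beta$ in position $\ell+1$, and zero at all other dates. Since $\ell\ge1$ for sheared factors, the slope at date 1 is zero.

*Truncation.* Fix a point of $\mathcal C^T$. Call a plain term *near* if $|\lambda-M^{-1}z|\le J$. Near terms carry all but a negligible fraction of each plain factor. If all plain terms are near, then each $\Gamma$ satisfies
$$|M'H(z-z_*)|\le|H^{1/2}(z-z_*)|\le CJ .$$
The sheared terms with $|\lambda-M^{-1}z|\le CJ$ then carry all but a negligible fraction of their sum.

We therefore keep only indices with $|\lambda_i|\le CJ2^j$ in every position. We replace $2^j$ by $2^{J_1}$ in position $\ell+1$ of a low factor and in position $\ell-1$ of a sheared factor. We keep a mask index $\lambda^*$ only if
$$|\sigma_02^{-j}\lambda^*-\sigma2^{-J_1}\lambda_{\ell-1}|\le CJ2^{-J_1}.$$
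Given $\lambda_{\ell-1}$, this leaves at most $J^CR_j$ mask indices.

Let $W_T$ be the resulting sum. The rules keep all the terms identified above, which proves item 2. All terms are nonnegative, so restoring the discarded ones and summing the sheared indices first proves item 1. For item 3, keep only the schedule with no marks and the term $\lambda=0$ of each $f_0$.

*Labels.* Each factor other than a mask carries a label through the positions of its window. Up to a position called the *cut*, the label at position $i$ is $(\lambda_0,\dots,\lambda_i)$. After the cut it is $(\lambda_i,\dots,\lambda_m)$. The cut is $\ell-1$ for low factors and $\ell$ for all others. Away from the cut, consecutive labels must agree on their common entries. The two labels across the cut determine $\lambda$, and we attach the coefficient $a_\lambda$ to that transition.

Labels also record the choice of summand in (6), except for $v$. This costs a factor $J^C$. The vector $v$ is recorded only at position $\ell+1$. The mask index is recorded only at position $\ell-1$, where its coefficient is attached.

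A regime consists of the control state and the labels of all factors whose windows contain the current date. It determines the Gaussian density at that date. A sheared coefficient depends on $\lambda$, on the summand in (6), and on $\Gamma$. All of these are determined by the two regimes at positions $\ell$ and $\ell+1$. Every coefficient can thus be absorbed into $\mathsf a$, $\mathsf A$ or $\mathsf b$, and $W_T$ has the stated form.

*The count.* The control state and the labels of the $f_0$ factors contribute $J^C$. The levels of the windows containing a date total at most $J$. If $J_1=J$, a factor of level $j$ has at most $J^C2^{(\ell+1)jD}$ labels at any position, and the bound follows.

Otherwise $m=2\ell$. A factor of level $j$ has at most $J^C2^{ED}$ labels, where $E$ is given by the table.

| Factor | Position $\ell$ | Position $\ell+1$ | Other positions |
|---|---|---|---|
| level $j\le J_1$ | $\ell j+j$ | $\ell j$ | $\ell j$ |
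| low | $\ell j+J_1$ | $\ell j$ | $\ell j$ |
| sheared, with its mask | $\ell j+J_1$ | $\ell j+j-J_1$ | $\ell j$ |

At a given date, let $j'$ and $j$ be the levels of the windows in which that date has position $\ell$ and $\ell+1$, respectively. The values of $E$ total at most
$$\ell J+\min\{j',J_1\}+(j-J_1)_+ .$$
If $j\le J_1$, the last two terms total at most $J_1$. If $j>J_1$, they total at most $j+j'-J_1\le J-J_1\le J_1$. ∎

### B.6 Representing the Transition Density (Theorem 2)

*Proof.* We first turn the weights into probabilities. Put $N=\lceil\eta^{-2}\rceil$ and $u=1-1/N$. By item 1 of Lemma 7,
$$Z=\sum_{T\ge1}u^T\int W_T=\sum_{T\ge1}u^T\,\mathsf a'\mathsf A^{T-1}\mathsf b\le2N .$$
Discard the regimes that lie on no path of positive weight. The vector $\mathsf r=\sum_{T\ge0}u^T\mathsf A^T\mathsf b$ then has finite positive entries and satisfies $\mathsf r=\mathsf b+u\mathsf A\mathsf r$. Define
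$$\pi_k=\frac{u\,\mathsf a_k\mathsf r_k}Z,\qquad\Pi_{kk'}=\frac{u\,\mathsf A_{kk'}\mathsf r_{k'}+\mathsf b_k\pi_{k'}}{\mathsf r_k}.$$
These are an initial law and a transition matrix. They define $Q$. The second term in $\Pi_{kk'}$ restarts the model in a regime with zero slope.

Cut $[1,T]$ into $\lceil T/N\rceil$ blocks $B$ of length at most $N$. Keep only the paths that restart exactly between blocks, and use $\mathsf b_k\le\mathsf r_k$ at date $T$. The factors $\mathsf r_k$ telescope, and the joint densities satisfy
$$q_T\ge\prod_Bu^{|B|}Z^{-1}W_{|B|}(x_B),\qquad p_T\le\prod_BL^mp_{|B|}(x_B).$$
Consequently,
$$\mathrm{KL}(P_T\|Q_T)\le\sum_B\Big[CJ+\mathbb E_P\log\frac{p_{|B|}}{\tilde p_{|B|}}(x_B)+\mathbb E_P\log\frac{\tilde p_{|B|}}{W_{|B|}}(x_B)\Big].$$

The first $m$ dates of a block contribute nothing to the first expectation. Each later date contributes an expected conditional Kullback–Leibler divergence, which we bound by the $\chi^2$ divergence. Relative to $\phi$, both conditional densities lie in $[c,C]$. By Lemma 3 they differ by $O(\eta)$ when $X_t\in\mathcal C^{m+1}$, and the complementary event has negligible probability. So the first expectation is at most $CN\eta^2\le C$.

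For the second expectation, use item 2 of Lemma 7 on $\mathcal C^{|B|}$. The complement has negligible probability because $N\le2^{CJ}$. There we use item 3 and the Cauchy–Schwarz inequality. This expectation is also at most $C$. We conclude that
$$\mathrm{KL}(P_T\|Q_T)\le CJ(1+T\eta^2).$$

Take $J=\lceil s^{-1}\log_2(1/\epsilon)+C\log\log(1/\epsilon)\rceil$. This gives the stated accuracy. The count in Lemma 7 has exponent $\kappa_0$ when $J_1=J$, and $\kappa_0=\kappa$ for odd $m$. For even $m$, (7) gives the exponent
$$\frac Ds\Big(\ell+\max\Big\{\frac12,\ 1-\frac{2s}D\Big\}\Big)=\kappa .$$

The lattices, widths and slopes depend only on $(D,m,s,L,J)$, so the list of regimes does not depend on $P$. Discarded regimes can be kept on the list and never visited. All of $|\mu_k|$, $\|\beta_k\|$ and $\|\Sigma_k^{\pm1}\|$ are at most $2^{CJ}$. ∎

## Appendix C Convergence Rate of the Forecasts (Theorem 4)

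*Proof of the lower bound.* We use Assouad's argument on the family of Section A.1, with $r=\lceil T^{1/(2s+d)}\rceil$. Condition on any randomization in the forecasting rule.

Let $\omega$ and $\omega'$ differ only in cell $i$. Any $m$ consecutive observations have bounded density, so the $\chi^2$ bound gives
$$\mathrm{KL}(P_{\omega,t}\|P_{\omega',t})\le CTr^{-2s-d}\le C\qquad(t\le T).$$
The minimum $\underline p_t$ of the two joint densities therefore has integral at least $\frac12e^{-C}$.

Fix $m<t\le T$, and consider the part of the expected squared Hellinger loss at date $t$ that comes from $X_t$ in cell $i$. Its sum under $\omega$ and $\omega'$ is at least
$$\frac14\int\underline p_{t-1}\,\Big(\sqrt{f_\omega(X_t)}-\sqrt{f_{\omega'}(X_t)}\Big)^2\phi(x_t)\,dx_1\cdots dx_t .$$
When $X_t$ lies in the cell, $\underline p_{t-1}\ge c\,\underline p_{t-m-1}$, where $\underline p_0=1$. So the integral is at least $cr^{-2s-d}$. Summing over cells and averaging over $\omega$ and $t$ gives the bound $cr^{-2s}$.

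*Proof of the upper bound.* Take $Q$ from Theorem 2 with $\epsilon^2=T^{-1/(1+\kappa)}$, and let $K$ be its number of regimes. Consider the models whose initial and transition probabilities are at least $1-1/T$ times those of $Q$, and whose Gaussian parameters are within $T^{-C'}$ of those of $Q$.

Each condition on a probability vector has prior probability $T^{-(K-1)}$. By the parameter bounds in Theorem 2, the whole set has prior mass at least $\exp(-CK^2\log T)$. For large $C'$, the same bounds show that each Gaussian log density falls by at most $T^{-1}(1+|x_{t-1}|^2+|x_t|^2)$ on this set. Second moments are bounded under $P$, so
$$\mathrm{KL}(P_T\|\bar Q_T)\le\mathrm{KL}(P_T\|Q_T)+C+CK^2\log T\le T^{\kappa/(1+\kappa)}\log^CT .$$
Dividing by $T$ completes the proof. ∎
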